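# LOWER BOUNDS THAT SEPARATE THE EXACT AND INEXACT BOOSTED DIFFERENCE OF CONVEX ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We compare the Boosted Difference of Convex Algorithm (BDCA) with its inexact version (iBDCA). We consider the worst case, over all dimensions, for DC programs whose objective is convex and has a minimizer and whose first component has a Lipschitz gradient. With exact subproblem solutions, no choice of boosts that passes the line search test improves on the $1/k$ rate of the unboosted method, even when the objective is quadratic. When the first component is a multiple of the squared norm, BDCA is gradient descent with an Armijo test, and we prove that no step size rule passing this test beats $k^{-4/3}$. Both bounds allow the steps to be chosen with full knowledge of the problem. In contrast, suitably chosen inexact solutions give the rate $k^{-3/2}$ under the same test, with one gradient evaluation per iteration. At the standard tolerance, this holds when the regularization parameter exceeds the Lipschitz constant. When the parameter is smaller by a large absolute factor, no choice of inexact solutions and boosts improves on $1/k$.

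**Keywords:** Armijo rule; boosted difference of convex functions algorithm; DC functions; inexact subproblems; lower bounds; worst-case complexity

## 1. Introduction

We study the *Difference of Convex* (DC) program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x):=f_1(x)-f_2(x),\tag{1.1}$$

where $f_1,f_2$ are convex and continuously differentiable and $\nabla f_1$ is Lipschitz continuous with constant $L_1>0$. Given a regularization parameter $\rho>0$, put

$$g=f_1+\tfrac\rho2\|\cdot\|^2,\qquad h=f_2+\tfrac\rho2\|\cdot\|^2,\qquad L=L_1+\rho .$$

The *DC Algorithm* (DCA) moves from $x_k$ to the solution $y_k$ of $\nabla g(y)=\nabla h(x_k)$ (Tao & An, 1997). The *Boosted DC Algorithm* (BDCA) of Aragón-Artacho et al. (2018) continues along $d_k=y_k-x_k$ with a line search. Bui et al. (2026) introduced an inexact version (iBDCA), whose iterations satisfy

$$\|\nabla g(y_k)-\nabla h(x_k)\|\le\sigma\rho\|d_k\|,\tag{1.2}$$

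$$x_{k+1}=y_k+\lambda_kd_k,\qquad\lambda_k\ge0,\qquad\phi(x_{k+1})\le\phi(y_k)-\tfrac\alpha2\lambda_k\|d_k\|^2,\tag{1.3}$$

with $\sigma=1/2$ and $0<\alpha<\rho$. They showed that iBDCA retains the convergence rates of BDCA, which are also those of DCA.

This leaves two questions. Can the boost improve the order of convergence? Does the answer depend on how accurately the subproblem is solved? We answer both for convex $\phi$ with a minimizer. Let $R$ be the distance from $x_0$ to the set of minimizers.

1. **Exact boosting does not improve the order** (Theorem 3.5). For all $L_1$, $\rho$ and $K$, there is an instance with quadratic $\phi$ on which every sequence satisfying (1.2)–(1.3) with $\sigma=0$ has error $\Omega(LR^2/K)$ after $K$ iterations. If $L_1/\rho$ exceeds an absolute constant, a piecewise quadratic $\phi$ gives the same bound for every $\sigma<1$.
2. **A barrier remains for the simplest decomposition** (Theorem 3.7). If $f_1=\frac{L_1}2\|\cdot\|^2$, exact BDCA is gradient descent with an Armijo test. On a suitable instance, every accepted sequence of step sizes has error $\Omega(L_1R^2/K^{4/3})$.
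3. **Inexact boosting passes both barriers** (Theorem 3.4). If $L_1<2\sigma\rho$, an explicit choice of $y_k$ and $\lambda_k$ has error $O(LR^2/k^{3/2})$.

The constants depend only on $\sigma$, $\alpha/\rho$ and $L_1/\rho$. The hard instances have dimension growing with $K$. Thus the tolerance in (1.2), introduced to make each iteration cheaper, can also reduce the number of iterations by a polynomial factor. These are statements about the scheme (1.2)–(1.3); outside it, momentum methods reach $k^{-2}$ (Nesterov, 2004).

The closest earlier work is as follows. Abbaszadehpeivasti et al. (2025) proved that a bounded boost improves the worst-case constant of DCA. Gratton and Toint (2026) gave slow nonconvex examples for unboosted DCA. For convex $\phi$, DCA is a Bregman gradient method, with error at most $LR^2/(2k)$ (Lu et al., 2018). Dragomir et al. (2022) proved this order optimal for Bregman methods when the conditioning of the reference function is unrestricted. In Theorem 3.5, the condition number of $g$ can be arbitrarily close to one.

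For gradient descent without a descent test, predetermined step sizes attain the exponent $\log_2(1+\sqrt2)\approx1.27$ (Altschuler & Parrilo, 2025) and no more (Jeong & Hong, 2026). Adaptive step sizes escape that bound (Divilkovskiy, 2026). The best lower bound we know in the literature for arbitrary Armijo step size rules is the general $k^{-2}$ bound (Nemirovsky & Yudin, 1983).

Section 2 collects the tools. Section 3 presents the algorithm, its analysis and the two lower bounds. Section 4 concludes.

## 2. Preliminaries and Notation

Norms are Euclidean, $a_+=\max\{a,0\}$, and $\phi^*=\inf\phi$.

**Definition 2.1.** Let $0\le\sigma<1$ and $\alpha\ge0$. A *$\sigma$-run* is any sequence satisfying (1.2) and (1.3). It is *exact* if $\sigma=0$. A *convex instance* is a triple $(f_1,f_2,x_0)$, with $f_1,f_2$ as in (1.1), for which $\phi$ is convex and has a minimizer.

Runs include backtracking from variable trial steps, as in Aragón-Artacho and Vuong (2020). Multiplying $f_1,f_2,\rho,\alpha$ by the same positive number does not change the runs. We use this to normalize

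$$m:=\rho+L_1/2\in[L/2,L].$$

**Lemma 2.2.** *Every $\sigma$-run satisfies*

$$\phi(x_k)-\phi(x_{k+1})\ge\min\{(1-\sigma)\rho,\ \alpha/2\}\,(1+\lambda_k)\|d_k\|^2.\tag{2.1}$$

*Proof.* As in Proposition 3.1 of Bui et al. (2026), strong convexity of $g$ and $h$ gives
$$\phi(y_k)-\phi(x_k)\le\langle\nabla g(y_k)-\nabla h(x_k),d_k\rangle-\rho\|d_k\|^2.$$
Now apply (1.2) and (1.3). □

**Lemma 2.3.** *For all $x,y\in\mathbb R^n$,*

$$\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac{L_1}2\|y-x\|^2,\tag{2.2}$$

$$\|\nabla g(y)-\nabla h(x)\|\le\|\nabla\phi(x)+m(y-x)\|+\tfrac{L_1}2\|y-x\|.\tag{2.3}$$

*If $\phi$ is convex, then $\nabla\phi$ is $L_1$-Lipschitz and*

$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac1{2L_1}\|\nabla\phi(x)-\nabla\phi(y)\|^2.\tag{2.4}$$

*Proof.* Inequality (2.2) combines the descent lemma for $f_1$ with the convexity of $f_2$. For convex $\phi$ it implies the last assertions (Nesterov, 2004, Theorem 2.1.5). The same theorem gives $\|v\|^2\le L_1\langle v,y-x\rangle$ for $v=\nabla f_1(y)-\nabla f_1(x)$. This is equivalent to $\|v-\frac{L_1}2(y-x)\|\le\frac{L_1}2\|y-x\|$, which yields (2.3). □

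We also need the extremal property of Chebyshev polynomials (Rivlin, 1990).

**Lemma 2.4.** *If a real polynomial $P$ of degree at most $K$ satisfies $|P(\cos(l\pi/K))|\le B$ for $l=0,\dots,K$, then for $u\ge0$,*

$$|P(1+u)|\le B\cosh\big(K\operatorname{arccosh}(1+u)\big)\le Be^{K\sqrt{2u}}.$$

## 3. Boosting with Inexact and Exact Subproblem Solutions

The following algorithm uses the tolerance to turn $d_k$ toward the negative of an average $u$ of past gradients. It requires

$$0<\sigma<1,\qquad0<\alpha<\rho,\qquad L_1<2\sigma\rho.\tag{3.1}$$

**Algorithm 1: Steered iBDCA**

**Step 1.** Choose $x_0$. Set $k:=0$ and $\eta:=\min\{1/8,\ (\sigma\rho-L_1/2)/m\}$. For $i\ge1$, define $T_i:=\lceil\eta\sqrt i/64\rceil$ and $\ell_i:=2T_i^2$.

**Step 2** (new stage). Set $u:=\nabla\phi(x_k)$, $G:=\|u\|$ and $i:=1$. If $G=0$, STOP.

**Step 3** (inexact solution). Set $e:=\nabla\phi(x_k)-u$. Let $T:=T_i$ if $\|e\|\le\frac\eta2\|\nabla\phi(x_k)\|$, and $T:=1$ otherwise. Set $d_k:=-(u+e/T)/m$ and $y_k:=x_k+d_k$.

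**Step 4** (line search). If $T-1$ passes the test (1.3), set $\lambda_k:=T-1$. Otherwise, find by bisection an integer $\lambda_k\in[0,T-2]$ that passes while $\lambda_k+1$ fails.

**Step 5** (update). Set $x_{k+1}:=y_k+\lambda_kd_k$ and $u:=u+\frac{1+\lambda_k}{\ell_i}(\nabla\phi(x_{k+1})-u)$. Increase $k$ and $i$ by one. Go to Step 2 if $\|\nabla\phi(x_k)\|\le G/2$, and to Step 3 otherwise.

Step 4 is well defined because $\lambda=0$ passes the test. Iteration $k$ uses one gradient and $O(\log(k+2))$ values of $\phi$.

### 3.1. Analysis of Convergence

In this subsection we assume (3.1), and in the proofs we normalize $m=1$. Then $L_1<1$ and $\alpha+L_1<3/2$. The letter $C$ denotes constants depending only on $\sigma$, $\alpha/\rho$ and $L_1/\rho$.

**Proposition 3.1.** *Algorithm 1 generates a $\sigma$-run, whether or not $\phi$ is convex.*

*Proof.* We have $d_k+\nabla\phi(x_k)=(1-1/T)e$. In both cases of Step 3, this vector has norm at most $\frac\eta2\|\nabla\phi(x_k)\|$. Hence

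$$\|d_k\|\ge\tfrac12\|\nabla\phi(x_k)\|,\qquad\|d_k+\nabla\phi(x_k)\|\le\eta\|d_k\|.\tag{3.2}$$

Now (2.3) gives (1.2), and Step 4 gives (1.3). □

From now on, consider a convex instance. Within a stage, we associate with $u$ an affine minorant of $\phi$ with slope $u$. Initially it is the linearization of $\phi$ at the first point of the stage. In Step 5 it is averaged with the linearization at $x_{k+1}$, which receives the weight $(1+\lambda_k)/\ell_i\le1/2$. This is the aggregation device of bundle methods (Kiwiel, 1983), and the term $e/T$ acts like the gradient correction in Nesterov's method.

At the start of iteration $i$ of the stage, let $D_i\ge0$ be the gap between $\phi$ and the minorant at the current point, and put

$$W_i=\tfrac12\|u\|^2+D_i/\ell_i,\qquad\text{so that }W_1=G^2/2.$$

Call the iteration *full* if $1+\lambda_k=T_i$.

**Proposition 3.2.** *We have $W_{i+1}\le W_i$. If iteration $i$ is not full, then $W_{i+1}\le W_i-\eta^2G^2/(128\ell_i)$.*

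*Proof.* Write $t=1+\lambda_k$, $q=t/T\in(0,1]$ and $v=\nabla\phi(x_{k+1})-\nabla\phi(x_k)$. Averaging does not increase the gap at $x_{k+1}$. Since $x_{k+1}-x_k=-tu-qe$, inequality (2.4) gives

$$D_{i+1}-D_i\le-\langle e+v,\ tu+qe\rangle-\tfrac12\|v\|^2.$$

The update of $u$ changes $\frac12\|u\|^2$ by $\frac t{\ell_i}\langle u,e+v\rangle+\frac{t^2}{2\ell_i^2}\|e+v\|^2$. Using $\ell_{i+1}\ge\ell_i$ and $t^2/(2\ell_i)\le q/4$, we obtain

$$\ell_i(W_{i+1}-W_i)\le\tfrac q4\|e+v\|^2-q\langle e+v,e\rangle-\tfrac12\|v\|^2\le-\tfrac q4\|e\|^2-\tfrac18\|v\|^2.\tag{3.3}$$

The last step uses $|\langle e,v\rangle|\le\|e\|^2+\|v\|^2/4$. This proves the first claim.

Suppose the iteration is not full, and recall that $\|\nabla\phi(x_k)\|>G/2$. If the condition in Step 3 fails, then $q=1$ and $\|e\|>\eta G/4$, so (3.3) suffices.

Otherwise $\lambda_k$ passes the test and $\lambda_k+1$ fails it, so $\phi(x_{k+1}+d_k)-\phi(x_{k+1})>-\frac\alpha2\|d_k\|^2$. By (2.2) and (3.2),

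$$\langle\nabla\phi(x_{k+1}),d_k\rangle\ge-\tfrac34\|d_k\|^2,\qquad\langle\nabla\phi(x_k),d_k\rangle\le-\tfrac78\|d_k\|^2.$$

Thus $\|v\|\ge\|d_k\|/8\ge G/32$. Since $\eta\le1/8$, (3.3) again suffices. □

Let $z_j$ be the first point of stage $j\ge0$ and $N_j$ its number of iterations. Put $G_j=\|\nabla\phi(z_j)\|$ and $\Delta_j=\phi(z_j)-\phi^*$.

**Corollary 3.3.** *If $G_j>0$, then $N_j\le C(L\Delta_j/G_j^2)^{2/3}$.*

*Proof.* Suppose the stage has at least $N\ge(64/\eta)^2$ iterations. Then $\ell_N\le\eta^2N/512$. By Proposition 3.2, at most $64\ell_N/\eta^2\le N/8$ of the first $N$ iterations are not full. Hence at least $N/4$ iterations with $i\ge N/2$ are full. By (2.1) and (3.2), each lowers $\phi$ by at least $\sqrt N\,G_j^2/C$. Therefore $N^{3/2}G_j^2\le C\Delta_j$. Shorter stages satisfy the bound because $\Delta_j\ge G_j^2/2$ by (2.4). □

**Theorem 3.4.** *Assume (3.1). On every convex instance, Algorithm 1 satisfies the following.*

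*(i) $\phi(x_k)-\phi^*\le CLR^2k^{-3/2}$ for all $k\ge1$.*

*(ii) If $(\phi-\phi^*)^\theta\le M\|\nabla\phi\|$ on $\{\phi\le\phi(x_0)\}$ for some $M>0$ and $\theta\in(\frac12,1)$, then $\phi(x_k)-\phi^*=O(k^{-3/(4\theta-2)})$.*

*(iii) If $\phi$ is $\mu$-strongly convex, then each stage halves $\|\nabla\phi\|$ within $C(L/\mu)^{2/3}$ iterations.*

*Proof.* (i) Let $x^*$ be the minimizer nearest to $x_0$, and put $r_j=\|z_j-x^*\|$. We first bound $r_j$.

If the condition in Step 3 fails, the iteration is a gradient step of size one, which does not increase the distance to $x^*$. Otherwise $\|d_k\|\le2\|u\|\le2G_j$, because $W_i\le W_1$. Moreover, $-d_k$ is a convex combination of $u$ and $\nabla\phi(x_k)$. It is therefore the slope of an affine minorant whose gap at $x_k$ is at most $D_i\le T_i^2G_j^2$. Hence $\langle d_k,x_k-x^*\rangle\le T_i^2G_j^2$, and

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+6T_i^3G_j^2.$$

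Since $T_i\le\sqrt i$ and $\Delta_j\le G_jr_j$, Corollary 3.3 gives

$$r_{j+1}^2\le r_j^2+6N_j^{5/2}G_j^2\le r_j^2+Cr_j^{5/3}G_j^{1/3}.$$

By concavity of the sixth root, $r_{j+1}^{1/3}\le r_j^{1/3}+CG_j^{1/3}$. As $G_j\le2^{-j}G_0\le2^{-j}R$, it follows that $r_j\le CR$.

Now let iteration $k$ belong to stage $j$. Since $G_l\ge2^{j-l}G_j$ for $l\le j$,

$$k\le\sum_{l\le j}N_l\le C\sum_{l\le j}(R/G_l)^{2/3}\le C(R/G_j)^{2/3}.$$

Therefore $\phi(x_k)-\phi^*\le G_jr_j\le CR^2k^{-3/2}$.

(ii) Here $\Delta_j\le(MG_j)^{1/\theta}$. The same summation gives $k=O(G_j^{-2(2\theta-1)/(3\theta)})$, and the claim follows.

(iii) Use $\Delta_j\le G_j^2/(2\mu)$ in Corollary 3.3. □

Under the hypotheses of (ii), this improves the exponent $1/(2\theta-1)$ of Bui et al. (2026) by the factor $3/2$.

### 3.2. A Lower Bound for Exact and Nearly Exact Runs

We build a straight valley for $\phi$ and add a small ripple to $g$. At every iteration, the ripple turns $d_k$ toward a wall of the valley, along a coordinate that it has not affected before. This rules out long boosts.

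**Theorem 3.5.** *Fix $L_1,\rho>0$. There are $\sigma_0,c>0$, depending only on $L_1/\rho$, with the following property. For each $K\ge1$ there is a convex instance, of dimension $O(K)$, on which every $\sigma$-run with $\sigma\le\sigma_0$ and $\alpha\ge0$ satisfies*

$$\phi(x_K)-\phi^*\ge\frac{cLR^2}K,\qquad\min_{k\le K}\|\nabla\phi(x_k)\|\ge\tfrac78\|\nabla\phi(x_0)\|>0.$$

*Moreover, $\sigma_0\to\infty$ as $L_1/\rho\to\infty$. If only exact runs are to be covered, $\phi$ can be a $\mu$-strongly convex quadratic with $L/\mu\le K/c$.*

*Proof.* Normalize $m=1$, so that $L_1<2$ and $\rho=1-L_1/2$.

*The instance.* Fix a $C^\infty$ function $a:\mathbb R\to[0,1]$ that vanishes outside $(-\frac12,\frac12)$ and is at least $\frac12$ on $[-\frac14,\frac14]$. For $x=(s,w)\in\mathbb R\times\mathbb R^N$, put

$$\psi(s,w)=\beta\sum_{j=1}^Na(s-j/2)\sin w_j.$$

At each point, at most two summands contribute to the derivatives. Hence $\|\nabla\psi\|\le C_0\beta$ and $\|\nabla^2\psi\|\le C_0\beta$ for an absolute constant $C_0\ge1$. Set

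$$\beta=\frac{L_1}{64C_0},\quad T=\frac{2560}{\beta^4},\quad\sigma_0=\frac1{4\rho T^{5/2}},\quad R=16TK,\quad N=\lceil R\rceil.$$

As $L_1/\rho\to\infty$, we have $L_1\to2$ and $\rho\to0$, so $\sigma_0\to\infty$.

Let $(b,\delta)=(\frac14,T^{-2})$. For exact runs we may instead take $(b,\delta)=(0,0)$; the argument below covers both choices. Define

$$Q(w)=\tfrac\beta2\operatorname{dist}^2(w,[-b,b]^N),\qquad\phi(s,w)=\frac{(s-R)^2}{2R}+Q(w),$$

$$f_1=\tfrac{L_1}4\|\cdot\|^2+\psi,\qquad f_2=f_1-\phi,\qquad x_0=0.$$

The eigenvalues of $\nabla^2f_1$ lie within $L_1/64$ of $L_1/2$. The function $\phi$ is convex with a $\beta$-Lipschitz gradient, so $f_2$ is convex. We have a convex instance with $\phi^*=0$, initial distance $R$, and $g=\frac12\|\cdot\|^2+\psi$.

*The induction.* Write $x_k=(s_k,w^k)$. We prove for $k\le K$ that

- (a) $0\le s_k\le2Tk$;
- (b) $Q(w^k)\le4T/\beta$;
- (c) $\operatorname{dist}(w^k_j,[-b,b])\le T\delta$ whenever $(j-1)/2\ge s_k$.

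These hold for $k=0$. Assume them for some $k<K$. Drop the index $k$, and write $t=1+\lambda_k$ and $x_{k+1}=(s^+,w^+)$. Let $d_s$ and $d_j$ be the components of $d$. Condition (1.2) reads

$$d=-\nabla\phi(x)-\big(\nabla\psi(y)-\nabla\psi(x)\big)+r,\qquad\|r\|\le\sigma\rho\|d\|.\tag{3.4}$$

We have $\|\nabla\psi(y)-\nabla\psi(x)\|\le\min\{\frac1{16},\frac1{32}\|d\|\}$ and $\sigma\rho\le\frac1{32}$. Hence $\|d+\nabla\phi(x)\|\le\|d\|/16$. The descent lemma and the identity $\|\nabla Q\|^2=2\beta Q$ now give

$$\phi(y)\le\phi(x)-\tfrac14\|\nabla\phi(x)\|^2\le\phi(x)-\tfrac\beta2Q(w).\tag{3.5}$$

By (a), $s\le R/8$, so $-\partial_s\phi(x)\in[\frac78,1]$. By (b), $\|\nabla\phi(x)\|^2\le9T$. Thus $\|d\|\le4\sqrt T$ and $\|r\|\le\delta$. From (3.4) we get $\frac34\le d_s\le2$.

The first term of $\phi$ therefore falls by at most $2t$ between $x_k$ and $x_{k+1}$. Since $\phi(x_{k+1})\le\phi(y)$, inequality (3.5) yields

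$$Q(w^+)\le(1-\beta/2)Q(w)+2t.\tag{3.6}$$

*The boost is bounded.* Choose $j\in\{1,\dots,N\}$ with $|s+d_s-j/2|\le\frac14$. Then $(j-1)/2\ge s$. So (c) applies to $j$, and $\partial_j\psi(x)=0$. The $j$th component of (3.4) is

$$d_j=-\partial_jQ(w)-\beta\,a(s+d_s-j/2)\cos(w_j+d_j)+r_j.$$

Here $|\partial_jQ(w)|+|r_j|\le\beta T\delta+\delta\le\beta/8$. It follows first that $|w_j+d_j|\le1$, so that the cosine is at least $\frac12$, and then that $d_j\le-\beta/8$.

Suppose $t>T$. Then $\operatorname{dist}(w_j^+,[-b,b])\ge t\beta/8-1\ge t\beta/16$. By (3.6) and (b),

$$\frac{\beta^3t^2}{512}\le Q(w^+)\le\frac{4T}\beta+2t\le\frac{5t}\beta.$$

This gives $t\le T$, a contradiction. Hence $t\le T$, which proves (a) for $k+1$. With (3.6) it also proves (b).

*Later coordinates stay near the box.* Let $(j-1)/2\ge s^+$. As $s^+\ge s+d_s\ge s$, the derivative $\partial_j\psi$ vanishes at both $x$ and $y$. Thus $d_j=-\partial_jQ(w)+r_j$.

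Put $v=\operatorname{dist}(w_j,[-b,b])\le T\delta$. The term $-t\,\partial_jQ(w)$ moves $w_j$ toward $[-b,b]$ by $t\beta v\le\beta T^2\delta\le2b$. It therefore cannot carry $w_j$ beyond the far endpoint. Using $t\le T$ and $\beta T\ge1$, we get

$$\operatorname{dist}(w_j^+,[-b,b])\le(1-t\beta)_+\,T\delta+t\delta\le T\delta.$$

This proves (c) and completes the induction.

*Conclusion.* For $k\le K$ we have $s_k\le R/8$, so $\|\nabla\phi(x_k)\|\ge\frac78$, while $\|\nabla\phi(x_0)\|=1$. Since $L\le2$,

$$\phi(x_K)\ge\frac R3\ge\frac{LR^2}{96TK}.$$

Take $c=1/(96T)$. When $b=0$, the function $\phi$ is quadratic with $\mu=1/R$, and $L/\mu\le32TK$. □

### 3.3. A Lower Bound for Gradient Descent with a Line Search

The previous construction needs a nonquadratic $g$. For quadratic $g$ we use two blocks of variables that must share the same step sizes. In the first block, very long steps exceed the budget imposed by the line search. In the second, many moderately long steps cause instability unless the total number of steps is large.

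The blocks consist of familiar hard functions: Huber-type functions (Drori & Teboulle, 2014; Kornowski & Shamir, 2024) and quadratics (Nemirovsky & Yudin, 1983). Placing a Huber transition at every possible location makes one instance work for all step size sequences.

**Proposition 3.6.** *For each $M\ge1$ there is $c_M>0$ with the following property. For each $K\ge1$ there are a convex function $\phi$ with a $1$-Lipschitz gradient and unique minimizer $0$, and a point $x_0\ne0$, such that every sequence $x_{k+1}=x_k-t_k\nabla\phi(x_k)$ with $t_k\ge0$ and*

$$\sum_{k<K}t_k\|\nabla\phi(x_k)\|^2\le M\big(\phi(x_0)-\phi^*\big)\tag{3.7}$$

*satisfies $\phi(x_K)-\phi^*\ge c_M\|x_0\|^2K^{-4/3}$.*

*Proof.* Let $A>900M$ be a constant, depending only on $M$, to be fixed at the end. Choose an even integer $N\in[AK^{4/3},AK^{4/3}+2]$, and put $\tau=15\sqrt{MN}$. Then $15\le\tau<N/2$.

*The instance.* Let $H(u)=u^2/2$ for $u\le1$ and $H(u)=u-\frac12$ for $u\ge1$. For $x=(\xi,\zeta)\in\mathbb R^N\times\mathbb R^{K+1}$, define

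$$\phi(x)=\sum_{i=1}^N\phi_i(x)+\frac12\sum_{l=0}^K\mu_l\zeta_l^2,\qquad\phi_i(x)=\frac1NH(\sqrt N\xi_i),$$

$$\mu_l=\tfrac12\Big(1+\tfrac1\tau-\big(1-\tfrac1\tau\big)\cos\tfrac{l\pi}K\Big)\in[1/\tau,1].$$

Start from $\xi_i=i/\sqrt N$ and $\zeta_l=\sqrt{N/(K+1)}$. Then $\phi^*=0$, $\phi(x_0)\le N$ and $\|x_0\|^2\le2N^2$. It suffices to prove $\phi(x_K)>N/16$, for then $c_M=1/(96A)$ works. Assume instead that $\phi(x_K)\le N/16$.

*The first block.* Put $S_k=\sum_{j<k}t_j$. A gradient step maps $u=\sqrt N\xi_i$ to $u-t_kH'(u)$. Hence, if $i\ge S_k+1$, this variable equals $i-S_k$ at iteration $k$ and $i-S_{k+1}$ at iteration $k+1$.

If $S_K<N/2$, the indices $i>N/2$ would contribute at least $N/8$ to $\phi(x_K)$. So there is a first $K'\le K$ with $S_{K'}\ge N/2$. For $k<K'$, put

$$\tilde t_k=\min\{t_k,N/2\},\qquad I_k=\mathbb Z\cap[S_k+1,\ S_k+\tilde t_k].$$

The $I_k$ are disjoint subsets of $\{1,\dots,N\}$, and $\sum_{k<K'}\tilde t_k\ge N/2$. Step $k$ takes each coordinate in $I_k$ to a nonpositive value. Comparison with an integral gives

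$$\sum_{i\in I_k}\phi_i(x_{k+1})\ge\frac1{2N}\sum_{i\in I_k}(S_k+\tilde t_k-i)^2\ge\frac{(\tilde t_k-2)_+^3}{6N}.$$

On the other hand, convexity of $\phi_i$ gives

$$\phi_i(x_{k+1})\le\phi_i(x_K)+\sum_{j<K}t_j\,\big(\partial_{\xi_i}\phi(x_j)\big)^2.$$

Sum over $i\in I_k$ and $k<K'$. Since the $I_k$ are disjoint, (3.7) yields

$$\sum_{k<K'}(\tilde t_k-2)_+^3\le6N(N/16+MN)\le7MN^2.$$

If $\tilde t_k>\tau$, then $\tilde t_k\le8(\tilde t_k-2)^3/\tau^2$. These terms therefore sum to at most $56MN^2/\tau^2<N/4$. For the remaining terms $\tilde t_k=t_k$, so

$$\sum_{k<K,\ t_k\le\tau}t_k\ge N/4.\tag{3.8}$$

*The second block.* Let $p(\mu)=\prod_{k<K}(1-t_k\mu)$. The $K$ steps multiply $\zeta_l$ by $p(\mu_l)$. Thus $\phi(x_K)\le N/16$ implies $p(\mu_l)^2\le\tau(K+1)/8\le N^2$ for every $l$.

The affine map sending each $\mu_l$ to $\cos(l\pi/K)$ sends $-1/\tau$ to $1+4/(\tau-1)$. Also, $1+t/\tau\ge2^{t/\tau}$ for $0\le t\le\tau$. Hence (3.8) and Lemma 2.4 give

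$$2^{N/(4\tau)}\le p(-1/\tau)\le Ne^{3K/\sqrt\tau}.$$

Take logarithms and use $K\le(N/A)^{3/4}$ to obtain

$$\frac{\log2}{60\sqrt M}\le A^{-3/4}+\frac{\log N}{\sqrt N}.$$

Since $N\ge A$, this is false once $A$ is large enough in terms of $M$. □

The Armijo inequality $\phi(x_{k+1})\le\phi(x_k)-\gamma t_k\|\nabla\phi(x_k)\|^2$, with a fixed $\gamma\in(0,1)$, implies (3.7) with $M=1/\gamma$. The proposition therefore covers Armijo, Goldstein and Wolfe line searches with arbitrary trial steps.

**Theorem 3.7.** *Fix $L_1>0$ and $0<\alpha<\rho$. There is $c>0$, depending only on $\alpha/L$, with the following property. For each $K\ge1$ there is a convex instance with $f_1=\frac{L_1}2\|\cdot\|^2$ and $R>0$, of dimension $O(K^{4/3})$, on which every exact run satisfies*

$$\phi(x_K)-\phi^*\ge cL_1R^2K^{-4/3}.$$

*Proof.* Normalize $L_1=1$. Take $\phi$ and $x_0$ from Proposition 3.6 with $M=2L/\alpha$. Then $f_2=f_1-\phi$ is convex. An exact run has $d_k=-\nabla\phi(x_k)/L$, so it is gradient descent with $t_k=(1+\lambda_k)/L$. By (2.2) and (1.3),

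$$\phi(x_k)-\phi(x_{k+1})\ge\Big(\frac1{2L}+\frac{\alpha\lambda_k}{2L^2}\Big)\|\nabla\phi(x_k)\|^2\ge\frac{t_k}M\|\nabla\phi(x_k)\|^2.$$

Summation gives (3.7). □

We finish by comparing the best possible runs. Let $E_\sigma(K)$ be the supremum, over convex instances of all dimensions with $R>0$, of the infimum of $(\phi(x_K)-\phi^*)/(LR^2)$ over all $\sigma$-runs.

**Corollary 3.8.** *Fix $L_1>0$ and $0<\alpha<\rho$. There is an absolute constant $r_0$ such that:*

- *$E_0(K)=\Theta(1/K)$ for every $\rho$;*
- *$E_{1/2}(K)=O(K^{-3/2})$ if $\rho>L_1$;*
- *$E_{1/2}(K)=\Theta(1/K)$ if $\rho\le L_1/r_0$.*

*Proof.* DCA is a $\sigma$-run for every $\sigma$, so $E_\sigma(K)\le1/(2K)$ (Lu et al., 2018). The remaining bounds follow from Theorems 3.4 and 3.5. □

## 4. Conclusion

For DC programs with a convex objective and a Lipschitz gradient in the first component, the worst-case value of boosting depends on the subproblem tolerance.

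- With exact solutions, no accepted sequence of boosts improves on the order $1/k$ of DCA.
- Even when BDCA reduces to gradient descent, no step sizes passing an Armijo test improve on $k^{-4/3}$.
- At tolerance $1/2$, chosen inexact solutions attain $k^{-3/2}$ when $\rho>L_1$. This condition on $\rho$ is necessary, up to an absolute factor, for any improvement in order.

The acceleration requires choosing the inexact solution, since the exact solution also satisfies (1.2). We have not shown that the exponents $4/3$ and $3/2$ are sharp, nor located the exact threshold for $\rho/L_1$. No acceleration is claimed for nonconvex objectives.

## REFERENCES

Abbaszadehpeivasti, H., de Klerk, E., & Taylor, A. (2025). *On the convergence rate of the boosted difference-of-convex algorithm (DCA)*. arXiv:2510.16569.

Altschuler, J. M., & Parrilo, P. A. (2025). Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. *Mathematical Programming, 213*, 1105–1118.

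Aragón-Artacho, F. J., Fleming, R. M. T., & Vuong, P. T. (2018). Accelerating the DC algorithm for smooth functions. *Mathematical Programming, 169*, 95–118.

Aragón-Artacho, F. J., & Vuong, P. T. (2020). The boosted difference of convex functions algorithm for nonsmooth functions. *SIAM Journal on Optimization, 30*(1), 980–1006.

Bui, H. K. A., Pham, D. K., Tran, T. T., & Tran, B. D. (2026). Inexact boosted difference of convex algorithm. *Ho Chi Minh City University of Education Journal of Science, 23*(7), 1616–1627.

Divilkovskiy, M. (2026). *Adaptive gradient descent breaks the silver rate*. arXiv:2612.38130.

Dragomir, R.-A., Taylor, A. B., d'Aspremont, A., & Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming, 194*, 41–83.

Drori, Y., & Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming, 145*, 451–482.

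Gratton, S., & Toint, P. L. (2026). *Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: A simple proof*. arXiv:2601.15970.

Jeong, Y., & Hong, Y. (2026). *Silver rate is sharp for gradient descent*. arXiv:2611.30100.

Kiwiel, K. C. (1983). An aggregate subgradient method for nonsmooth convex minimization. *Mathematical Programming, 27*, 320–341.

Kornowski, G., & Shamir, O. (2024). Open problem: Anytime convergence rate of gradient descent. *Proceedings of the 37th Conference on Learning Theory*.

Lu, H., Freund, R. M., & Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization, 28*(1), 333–354.

Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

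Rivlin, T. J. (1990). *Chebyshev polynomials* (2nd ed.). Wiley.

Tao, P. D., & An, L. T. H. (1997). Convex analysis approach to DC programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica, 22*(1), 289–355.
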